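\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Sp}{\mathbb S}
\newcommand{\EE}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\where}[1]{\par\noindent\textup{[proved in Appendix \ref{#1}]}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

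\title[Orthogonal flattening of closed manifolds]{Orthogonal flattening of the sphere and of other closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every closed Riemannian manifold $M$ of dimension $d$ and volume one we construct a unitary operator from $L^2(M)$ onto $L^2$ of the flat torus which is a sum of weighted changes of variable of arbitrarily small distortion. This one operator is an isomorphism of all the spaces $C^k$, $W^k_p$ and $B^s_{p,q}$, $1\le p,q\le\infty$, and its $L^p$ norms are bounded in terms of $d$ alone. The sum is locally finite away from one point of $M$. We prove that it can be made finite if and only if the Euler characteristic of $M$ vanishes. For the sphere this means that $d$ is odd. As an application, Daubechies wavelets, Fourier series and nonparametric estimators pass from the torus to $M$ without redundancy.
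\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask whether analysis on a sphere, or on any closed manifold, can be reduced to analysis on the flat torus by changes of variable, keeping both orthogonality and smoothness. \'Cmiel, Dziedziul and Jarz\k{e}bkowska \cite{CDJ} moved Daubechies wavelets to $\Sp^d$ by two stereographic projections and a smooth folding along the equator, so that Euclidean algorithms could be reused there. They also proposed extending their estimation method to manifolds. Their system is a Parseval frame, not a basis. We determine when a construction of this kind can give an orthonormal basis.

Unless stated otherwise, a \emph{manifold} is a closed smooth Riemannian manifold of a fixed dimension $d\geq1$, not necessarily connected or orientable. Functions are real, $\chi$ is the Euler characteristic, and $\T=\R^d/\Z^d$. We use the class of operators from \cite{BD,BDK}, allowing them to act between different manifolds.

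\begin{definition}\label{def:H}
A \emph{Hestenes operator} (H-operator) from $M$ to $N$ is a finite sum
\begin{equation}\label{eq:H}
Hf=\sum_i a_i\,|\det D\Phi_i|^{1/2}\,f\circ\Phi_i ,
\end{equation}
where $\Phi_i$ is a diffeomorphism of an open set $O_i\subset N$ onto an open subset of $M$, and $a_i\in C_c^\infty(O_i)$. A map $\Phi$ has \emph{distortion at most $\ve$} if $e^{-\ve}|v|\le|D\Phi\,v|\le e^{\ve}|v|$ for all tangent vectors $v$. We say that $H$ is of \emph{type $(K,\ve)$} if it has a representation in which $|a_i|\le1$, every $\Phi_i$ has distortion at most $\ve$, and each of the families $\{\supp a_i\}$ and $\{\Phi_i(\supp a_i)\}$ covers no point more than $K$ times.
\end{definition}

Our first result says that the reduction is always possible if the terms of \eqref{eq:H} may accumulate at one point.

\begin{theorem}\label{thm:A}
There is $K=K(d)$ with the following property. Let $M$ and $N$ be manifolds of equal volume, let $x_0\in M$ and $0<\ve\le1$. Then there is a unitary operator $U:L^2(M)\to L^2(N)$, given by a countable sum of the form \eqref{eq:H}, such that
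\begin{enumerate}[\rm(a)]
\item every $\Phi_i$ has distortion at most $\ve$, and every neighbourhood of $x_0$ contains all but finitely many of the sets $\Phi_i(\supp a_i)$;
\item $K^{-1}\|f\|_p\le\|Uf\|_p\le K\|f\|_p$ for $1\le p\le\infty$;
\item $U$ is an isomorphism of $\mathcal F(M)$ onto $\mathcal F(N)$ for each of the spaces
\[
\mathcal F=C^k,\ W^k_p,\ B^s_{p,q},\qquad k=0,1,\dots,\quad s\in\R,\quad 1\le p,q\le\infty .
\]
\end{enumerate}
If {\rm(c)} is required only for $W^k_p$ with $k\le r$, then the countable sum can be taken of type $(K\cdot(r+1),\ve)$.
\end{theorem}

The second result tells exactly when the exceptional point can be avoided.

\begin{theorem}\label{thm:B}
There is $K=K(d)$ such that for manifolds $M$ and $N$ of equal volume the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\chi(M)=\chi(N)$;
\item some H-operator from $M$ to $N$ has an inverse which is an H-operator;
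\item for every $\ve>0$ there is a unitary H-operator from $M$ to $N$ of type $(K,\ve)$.
\end{enumerate}
\end{theorem}

Let us see what this means for a sphere of volume one and $N=\T$. If $d$ is odd, finitely many almost isometric charts carry every orthonormal basis of the torus to an orthonormal basis of $\Sp^d$, and the number of charts in use at a point stays bounded as the distortion tends to zero. The same holds on every odd-dimensional manifold and on every compact Lie group. If $d$ is even, no H-operator does this, however many charts and however much distortion we allow. As with vector fields on the sphere, one singular point is then necessary and sufficient.

The constant $K(d)$ that we obtain is large, and the norms of $U$ on spaces other than $L^p$ depend on $M$, $N$ and $\ve$. We make no claim about numerical efficiency. We also leave open whether invertibility on $L^2$ alone would suffice in (ii).

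Transporting Euclidean bases to a manifold goes back to Ciesielski and Figiel \cite{CF}. They decomposed function spaces, for a prescribed finite range of smoothness, into spaces on cubes with boundary conditions. Dahmen and Schneider \cite{DS} derived biorthogonal wavelets from this decomposition, which is not orthogonal. Bownik and Dziedziul \cite{BD} on the sphere, and Bownik, Dziedziul and Kamont \cite{BDK} on manifolds, obtained orthogonal decompositions of the identity by H-operators, with overlap bounded in terms of $d$. These lead to the Parseval frames of \cite{BD,CDJ,BDK2}, which are the closest earlier results. In our language they embed $L^2(M)$ isometrically \emph{into} a sum of Euclidean $L^2$ spaces. The issue here is to map it \emph{onto} such a space. A single stereographic projection is onto \cite{RA}, but does not respect smoothness at the pole. It is also classical that $C^k(M)$ and $W^k_p(M)$, for fixed $k$ and $p$, do not depend on the $d$-manifold $M$ as abstract Banach spaces; see \cite{Mit,PW}. We know of no earlier unitary operator with properties (b) and (c), even for $M=\Sp^2$ and $N=\T$, and of no earlier appearance of the Euler characteristic in this problem.

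Several tools are borrowed. The folding operator is that of Auscher, Weiss and Wickerhauser \cite{AWW}. We rely on the classification of manifolds under cutting and pasting \cite{KKNO}, and on the stability of the index of a Fredholm complex \cite{Seg}. That characteristic classes give invariants of projections in algebras generated by functions and diffeomorphisms is an idea of Connes \cite{Con}. Lemma \ref{lem:chain} is in the spirit of the catalysts of van Dam and Hayden \cite{vDH}. The infinite shift in section \ref{sec:sing} is the device behind Pe\l czy\'nski's decomposition method and the Eilenberg swindle.

In section \ref{sec:H} we show that the Euler characteristic is an obstruction, and in section \ref{sec:cut} that it is the only one. In section \ref{sec:sing} we remove it at the price of one point. Sections \ref{sec:wav} and \ref{sec:est} contain applications to bases and to estimation. The longer proofs are collected in Appendix A.

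\section{Hestenes operators and the Euler characteristic}\label{sec:H}

We write $M_\lambda$ for $M$ with all lengths multiplied by $\lambda>0$, and $\sqcup$ for disjoint union, so that $L^2(M\sqcup N)=L^2(M)\oplus L^2(N)$. The empty manifold is allowed.

\begin{lemma}\label{lem:calc}
Let $H$ and $H'$ be H-operators of types $(K,\ve)$ and $(K',\ve')$.
\begin{enumerate}[\rm(1)]
\item $H^*$ is of type $(K,\ve)$. When defined, $HH'$ is of type $(KK',\ve+\ve')$ and $H\pm H'$ is of type $(K+K',\max(\ve,\ve'))$.
\item A direct sum of any finite number of operators of type $(K,\ve)$ is of type $(K,\ve)$. Rescaling source and target by the same factor does not change the type.
\item For $1\le p\le\infty$ and $k\ge0$, $H$ is bounded on $W^k_p$, and $\|H\|_{L^p\to L^p}\le Ke^{d\ve/2}$.
\end{enumerate}
\where{A:calc}
\end{lemma}

In particular (iii) implies (ii) in Theorem \ref{thm:B}. To reach (i) we let H-operators act on differential forms. They commute with the exterior derivative up to terms of order zero, and such terms cannot change an index.

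\begin{theorem}\label{thm:obstr}
If an H-operator from $M$ to $N$ has an inverse which is an H-operator, then $\chi(M)=\chi(N)$.
\where{A:obstr}
\end{theorem}

\section{Cutting and pasting with small distortion}\label{sec:cut}

In this section we prove that (i) implies (iii).

\begin{definition}
A \emph{piece} is a pair $\cX=(X,P)$, where $X$ is a manifold and $P$ is an H-operator which is an orthogonal projection on $L^2(X)$. We identify $X$ with $(X,I)$, put $\cX_\lambda=(X_\lambda,P)$, and put $(X,P)\sqcup(Y,Q)=(X\sqcup Y,P\oplus Q)$. The piece is \emph{carried by} a compact set $F\subset X$ if all functions in the range of $P$ vanish outside $F$. We write
\[
(X,P)\sim_{K,\ve}(Y,Q)
\]
if there is an H-operator $W$ of type $(K,\ve)$ with $W^*W=P$ and $WW^*=Q$.
\end{definition}

Let $0<\ve\le1$. We call an operator \emph{controlled} if it is of type $(C,C\ve)$ with $C$ depending only on $d$, and we write $\sim$ for the corresponding relation. It is enough to prove $M\sim N$, since $\ve$ may be replaced by $\ve/C$ at the end. Each use of transitivity increases $C$, so we may use it only a bounded number of times. For long chains we have the following substitute.

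\begin{lemma}\label{lem:chain}
If $\cX_{i-1}\sim_{K,\ve}\cX_i$ for $i=1,\dots,n$, then
\[
\cX_0\sqcup\cR\sim_{K,\ve}\cX_n\sqcup\cR,\qquad\text{where }\cR=\cX_1\sqcup\dots\sqcup\cX_{n-1}.
\]
\end{lemma}

Indeed, the direct sum of the $n$ given operators relates $\cX_0\sqcup\dots\sqcup\cX_{n-1}$ to $\cX_1\sqcup\dots\sqcup\cX_n$.

The topological input is the computation of the unoriented cut-and-paste group by Karras, Kreck, Neumann and Ossa \cite[Chapter 1]{KKNO}; see also \cite[Section 1]{MNS}.

\begin{theorem}[\cite{KKNO}]\label{thm:SK}
Let $\rho$ assign an element of an abelian group to every diffeomorphism class of closed smooth unoriented $d$-manifolds. Suppose that $\rho$ is additive under disjoint union, and that $\rho(A\cup_\phi A')=\rho(A\cup_\psi A')$ for all compact manifolds with boundary $A,A'$ and all diffeomorphisms $\phi,\psi:\partial A\to\partial A'$. Then $\rho(M)$ depends only on $\chi(M)$.
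\end{theorem}

Folding across a hypersurface forgets how its two sides were glued. Together with Lemma \ref{lem:chain} and Theorem \ref{thm:SK}, this gives the desired equivalence after adding an auxiliary manifold.

\begin{lemma}\label{lem:stable}
Let $X$ and $Y$ be manifolds, of any volumes, with $\chi(X)=\chi(Y)$. For every $\ve>0$ there is a manifold $R$ such that $X\sqcup R\sim_{6,\ve}Y\sqcup R$.
\where{A:stable}
\end{lemma}

We have no control of the volume of $R$. The next two lemmas dispose of an auxiliary piece when it is small.

\begin{lemma}\label{lem:pack}
Let $F$ be a compact subset of a manifold $X$ with $\vol F<8^{-d}$. There is an H-operator $E$ from $X$ to $\T$ of type $(6^d,\ve)$, with coefficients compactly supported in $\Omega=(0,1)^d$, such that $E^*Ef=f$ whenever $f$ vanishes outside $F$.
\where{A:pack}
\end{lemma}

\begin{lemma}\label{lem:absorb}
Suppose that $\cX\sqcup\cR\sim\cY\sqcup\cR$ and that $\cR$ is carried by a set of volume less than $8^{-d}$. Then $\cX\sqcup\T\sim\cY\sqcup\T$.
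\where{A:absorb}
\end{lemma}

Rescaling Lemma \ref{lem:stable} and applying Lemma \ref{lem:absorb} to $R_\delta$, we obtain
\begin{equation}\label{eq:tiny}
\chi(X)=\chi(Y)\quad\Longrightarrow\quad X_\delta\sqcup\T\sim Y_\delta\sqcup\T\quad\text{for all small }\delta>0 .
\end{equation}
It remains to replace $M$ by a tiny copy of itself together with a torus. For this we first split off almost all of its volume.

\begin{lemma}\label{lem:extract}
Let $\vol M=1$ and $\eta>0$. There is a piece $\cP=(M,P)$, carried by a set of volume less than $\eta$, such that $P$ is controlled and $M\sim\cP\sqcup\T$. The constants do not depend on $\eta$.
\where{A:extract}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Only the implication from (i) to (iii) is left. We may assume $\vol M=\vol N=1$. Take $\cP$ from Lemma \ref{lem:extract} with $\eta=8^{-d}\ve$, and put $\lambda=e^{-\ve}$, $\delta=\lambda^n$. Consecutive members of the sequence $\cP,\cP_\lambda,\dots,\cP_{\lambda^n}$ are related by the controlled operator $\lambda^{-d/2}P$. The piece $\cR$ which Lemma \ref{lem:chain} attaches to this sequence is carried by a set of volume less than
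\[
\eta\sum_{i\ge1}e^{-id\ve}\le\eta/\ve=8^{-d}.
\]
By Lemma \ref{lem:absorb}, $\cP\sqcup\T\sim\cP_\delta\sqcup\T$ with constants independent of $n$. For large $n$, \eqref{eq:tiny} with $X=\emptyset$ and $Y=\T$ gives $\T\sim\T_\delta\sqcup\T$. Hence
\[
M\sim\cP\sqcup\T\sim\cP_\delta\sqcup\T\sim\cP_\delta\sqcup\T_\delta\sqcup\T\sim M_\delta\sqcup\T ,
\]
where the last step is the first one rescaled. Likewise $N\sim N_\delta\sqcup\T$. Finally $M_\delta\sqcup\T\sim N_\delta\sqcup\T$ for large $n$, by \eqref{eq:tiny}. These nine steps give $M\sim N$.
\end{proof}

Since $K$ does not grow as $\ve\to0$, the operator almost intertwines the Laplacians. This is an approximate form of the transplantation known for isospectral manifolds \cite{Ber}.

\begin{corollary}\label{cor:lap}
Let $M$ and $N$ have equal volumes and equal Euler characteristics. For every $\ve>0$ there are a unitary H-operator $U$ and a constant $c$ such that
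\[
\|\Delta_NUf-U\Delta_Mf\|_2\le\ve\|\Delta_Mf\|_2+c\|f\|_2,\qquad f\in W^2_2(M).
\]
\where{A:lap}
\end{corollary}

\section{One singular point}\label{sec:sing}

We now change the Euler characteristic of $M$ by producing an extra component out of a neighbourhood of $x_0$. We place infinitely many shrinking copies of that component near $x_0$ and shift them by one step. Each copy is modulated by the coefficients of a finite difference. This makes the shift preserve smoothness.

Fix normal coordinates of distortion at most $\ve$ on a small ball about $x_0$. We identify a function on this ball with its coordinate expression times the square root of the volume density. This preserves the $L^2$ norm, changes $L^p$ norms by a factor at most $e^{d\ve/2}$, and changes Sobolev norms to equivalent ones.

Let $Y$ be a manifold with $\vol Y<8^{-d}$, and let $E:L^2(Y)\to L^2(\Omega)$ be the isometry given by Lemma \ref{lem:pack}. Fix $r\in\N\cup\{\infty\}$. For $j\ge0$ put
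\[
m_j=\min(j,r),\qquad h_j=\delta e^{-j\ve},\qquad z_j=\sum_{i>j}(m_i+1)h_i\,\mathbf e,
\]
where $\mathbf e=(1,0,\dots,0)$. The boxes
\[
\Omega_j=z_j+h_j\big((0,m_j+1)\times(0,1)^{d-1}\big)
\]
are disjoint and converge to the origin. For small $\delta$ they all lie in our ball. Let
\[
c_{j,l}=(-1)^l\binom{m_j}{l}\binom{2m_j}{m_j}^{-1/2},\qquad 0\le l\le m_j ,
\]
so that $\sum_lc_{j,l}^2=1$. Define $V_j:L^2(Y)\to L^2(\Omega_j)\subset L^2(M)$ by
\begin{equation}\label{eq:V}
(V_jg)\big(z_j+h_j(x+l\mathbf e)\big)=h_j^{-d/2}c_{j,l}\,(Eg)(x),\qquad x\in\Omega,\quad 0\le l\le m_j .
\end{equation}
These are isometries with mutually orthogonal ranges. Put
\begin{equation}\label{eq:S}
Sf=\Big(f-\sum_{j\ge0}V_jV_j^*f+\sum_{j\ge0}V_jV_{j+1}^*f,\ \ \delta^{-d/2}V_0^*f\Big).
\end{equation}

\begin{lemma}\label{lem:shift}
The operator $S:L^2(M)\to L^2(M\sqcup Y_\delta)$ is unitary and has property {\rm(a)} of Theorem \ref{thm:A} with $5\ve$ in place of $\ve$. Both $S$ and $S^*$ are bounded on $W^k_p$ for all integers $0\le k\le r$ and all $1\le p\le\infty$. Their $L^p$ norms are at most $C=C(d)$. If $r<\infty$, the sum is of type $(C\cdot(r+1),5\ve)$.
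\where{A:shift}
\end{lemma}

Theorem \ref{thm:A} follows by choosing $\chi(Y)=\chi(N)-\chi(M)$ and composing $S$ with an operator from Theorem \ref{thm:B}. The details are in Appendix \ref{A:A}.

\section{Besov spaces and orthonormal bases on a manifold}\label{sec:wav}

From now on $\vol M=1$, and $U:L^2(M)\to L^2(\T)$ has properties (a)--(c) of Theorem \ref{thm:A}. If $\chi(M)=0$, we take it from Theorem \ref{thm:B}. Let $\{1\}\cup\{\psi_{j,\mu}:j\ge0\}$ be the periodized tensor Daubechies basis of $L^2(\T)$, of class $C^\varrho$ with $\varrho\in\N$. The index $\mu$ takes $(2^d-1)2^{jd}$ values. Put
\[
\Psi=U^*1,\qquad\Psi_{j,\mu}=U^*\psi_{j,\mu}.
\]
Let $t_\nu(x)=\cos(2\pi\nu\cdot x)+\sin(2\pi\nu\cdot x)$, $\nu\in\Z^d$, be the real trigonometric basis, and put $e_\nu=U^*t_\nu$.

\begin{corollary}\label{cor:bases}
\begin{enumerate}[\rm(1)]
\item The functions $\Psi,\Psi_{j,\mu}\in C^\varrho(M)$ form an orthonormal basis of $L^2(M)$. For $|s|<\varrho$ and $1\le p,q\le\infty$,
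\[
\|f\|_{B^s_{p,q}}\asymp|\langle f,\Psi\rangle|+\Big\|\Big(2^{j(s+d/2-d/p)}\big\|(\langle f,\Psi_{j,\mu}\rangle)_\mu\big\|_{\ell^p}\Big)_j\Big\|_{\ell^q}.
\]
\item The basis comes from a multiresolution analysis with the Daubechies filters, whose $j$-th space has dimension exactly $2^{jd}$. The orthogonal projections $\Pi_j$ onto these spaces satisfy
\[
\|\Pi_j\|_{L^p\to L^p}\le D,\qquad\int_M\Pi_j(x,y)^2\,dy\le D2^{jd},
\]
with $D$ independent of $M$, $j$, $x$ and $1\le p\le\infty$.
\item If $\chi(M)=0$, then for large $j$ each $\Psi_{j,\mu}$ is supported in at most $K$ balls of radius $O(2^{-j})$.
\item The functions $e_\nu\in C^\infty(M)$ form an orthonormal basis with $\|e_\nu\|_\infty\le\sqrt2K$. For $1<p<\infty$, $k\geq0$ and $f\in W^k_p(M)$, the sums $\sum_{|\nu|_\infty\le n}\langle f,e_\nu\rangle e_\nu$ converge to $f$ in $W^k_p$ and almost everywhere.
\end{enumerate}
\where{A:bases}
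\end{corollary}

Part (2) supplies, on every manifold, projection kernels satisfying the conditions of \cite[Section 2]{CDJ}. Like the stereographic wavelets near the equator, our wavelets may have several separate bumps and need not have mean zero.

\section{Adaptive estimation}\label{sec:est}

In the white noise model on $M$ one observes
\[
\mathbb Y(g)=\langle f,g\rangle+n^{-1/2}\mathbb W(g),\qquad g\in L^2(M),
\]
where $\mathbb W$ is the isonormal Gaussian process. Since $U$ is unitary, $\mathbb Y\circ U^*$ is exactly the white noise observation of $Uf$ on the torus, and it determines $\mathbb Y$. Thus $\hat g\mapsto\hat f=U^*\hat g$ is a bijection between the estimators in the two models, and
\[
\|\hat f-f\|_2=\|\hat g-Uf\|_2,\qquad K^{-1}\|\hat g-Uf\|_p\le\|\hat f-f\|_p\le K\|\hat g-Uf\|_p .
\]
The operator $U$ depends neither on $n$, nor on the loss, nor on the smoothness class. By (c), all minimax and adaptive rates in this model, over balls of $C^k$, $W^k_p$ or $B^s_{p,q}$ and for any $L^p$ loss, are therefore the same on $M$ as on the torus. This applies to lower bounds as well as upper bounds.

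Now let $X_1,\dots,X_n$ be independent with density $f$ on $M$, and put $\hat\theta_\nu=n^{-1}\sum_ae_\nu(X_a)$. By (a), these are almost surely the ordinary trigonometric coefficients of a finite weighted point set on the torus. We apply block thresholding, as in \cite{HKP}. Let $\Lambda_0=\{0\}$ and $\Lambda_j=\{\nu:2^{j-1}\le|\nu|_\infty<2^j\}$ for $j\geq1$, and put
\[
\hat f_j=\sum_{\nu\in\Lambda_j}\hat\theta_\nu e_\nu,\qquad v_j=2^{d+1}K^2\,\frac{2^{jd}}n,\qquad
\hat f=\sum_{2^{jd}\le n}\hat f_j\,\mathbf 1\{\|\hat f_j\|_2^2>8v_j\}.
\]
Let $\Sigma(s,L)$ be the set of densities with $\|f\|_{B^s_{2,\infty}(M)}\le L$.

\begin{theorem}\label{thm:dens}
For every $s>0$ there is $c=c(s,U)$ such that for all $L\geq1$
\[
\limsup_{n\to\infty}\ n^{2s/(2s+d)}\sup_{f\in\Sigma(s,L)}\EE\|\hat f-f\|_2^2\le c\,L^{2d/(2s+d)} .
\]
\where{A:dens}
\end{theorem}

This is the rate obtained in \cite{CDJ} on the sphere for $s>d/2$, given bounds on $s$ and on $\|f\|_\infty$. Here these restrictions are not needed. The statistical argument is standard. What matters is that the estimator is a Fourier series on the torus. Unlike the estimators of \cite{CGKPP,KN}, it needs no spectral information about $M$.

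\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:calc}}\label{A:calc}
Describe a term of \eqref{eq:H} by the pair $(a,\Phi)$. By a change of variables its adjoint is $(a\circ\Phi^{-1},\Phi^{-1})$. By the chain rule the product of $(a,\Phi)$ and $(a',\Phi')$ is $(a\cdot a'\circ\Phi,\ \Phi'\circ\Phi)$. The new coefficient is supported in the compact set $\supp a\cap\Phi^{-1}(\supp a')$. This gives (1), and (2) is immediate.

Both $H$ and $H^*$ have norm at most $Ke^{d\ve/2}$ on $L^\infty$. Duality and interpolation give the bound on $L^p$. Boundedness on $W^k_p$ follows from the chain and Leibniz rules, because the coefficients have compact supports. \qed

\subsection{Proof of Theorem \ref{thm:obstr}}\label{A:obstr}
Write $Hf=\sum_ib_i\,\Phi_i^*f$ with $b_i\in C_c^\infty(O_i)$. For a $k$-form $\omega$ put
\[
H_k\omega=\sum_ib_i\,\Phi_i^*\omega .
\]
We first check that $H_k$ does not depend on the representation of $H$. By linearity it suffices to show that $H_k=0$ when $H=0$. The set $Z_{il}=\{y\in O_i\cap O_l:\Phi_i(y)=\Phi_l(y)\}$ is closed in $O_i\cap O_l$, so $Z_{il}\setminus\operatorname{int}Z_{il}$ is nowhere dense. Let $y$ lie outside these finitely many nowhere dense sets. Group the indices $i$ with $y\in O_i$ according to the value $\Phi_i(y)$. Within a group the maps agree near $y$, so they have the same derivative at $y$. Testing $Hf(y)=0$ on functions $f$ which separate the values $\Phi_i(y)$, we see that the $b_i(y)$ sum to zero over each group. Hence $H_k\omega(y)=0$. For smooth $\omega$, continuity gives $H_k\omega=0$.

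It follows that $(GH)_k=G_kH_k$ and $I_k=I$. Now let $H$ be as in the theorem. Then $H_k$ is an isomorphism between the spaces of $k$-forms of class $W^m_2$ on $M$ and on $N$, for every $m\ge0$.

Let $\cE_k(M)$ be the Hilbert space of $k$-forms of class $W_2^{d-k}$. The exterior derivative gives a complex of bounded operators
\[
0\to\cE_0(M)\xrightarrow{\ \dd\ }\cE_1(M)\xrightarrow{\ \dd\ }\cdots\xrightarrow{\ \dd\ }\cE_d(M)\to0 .
\]
By Hodge theory its cohomology is the de Rham cohomology of $M$. On the spaces $\cE_k(N)$ we thus have two differentials, $\dd$ and $\dd'=H_{k+1}\dd H_k^{-1}$. Their cohomologies are finite dimensional, with Euler characteristics $\chi(N)$ and $\chi(M)$. We have
\[
(\dd H_k-H_{k+1}\dd)\omega=\sum_i\dd b_i\wedge\Phi_i^*\omega ,
\]
and the right side is bounded from $W_2^{d-k}$ to $W_2^{d-k}$. By Rellich's theorem $\dd-\dd':\cE_k(N)\to\cE_{k+1}(N)$ is compact.

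Let $\partial$ be either differential, and let $\partial^*$ be its Hilbert space adjoint. The range of $\partial$ has finite codimension in its kernel, so it is closed. Therefore $\cE_k(N)$ is the orthogonal sum of the range of $\partial$, the range of $\partial^*$, and a copy of the $k$-th cohomology. Consequently
\[
\partial+\partial^*:\bigoplus_{k\text{ even}}\cE_k(N)\to\bigoplus_{k\text{ odd}}\cE_k(N)
\]
is a Fredholm operator whose index is the Euler characteristic of the complex. The operators obtained from $\dd$ and $\dd'$ differ by a compact operator, so $\chi(N)=\chi(M)$. \qed

\subsection{Proof of Lemma \ref{lem:stable}}\label{A:stable}
Write $X\approx Y$ if for every $\ve>0$ there is a manifold $R$ with $X\sqcup R\sim_{6,\ve}Y\sqcup R$. This relation is reflexive, symmetric and compatible with disjoint unions. A common component can be cancelled, by including it in $R$. The relation is also transitive: $X\approx Y$ and $Y\approx Z$ give $X\sqcup Y\approx Y\sqcup Z$, and we cancel $Y$. So the classes form a cancellative commutative monoid, which embeds in an abelian group. By Theorem \ref{thm:SK} it remains to show that the class of a manifold does not depend on the metric and is unchanged by cutting and pasting.

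\emph{Change of metric.} Let $g$ and $g'$ be metrics on $X$ with $e^{-2\ve}g\le g'\le e^{2\ve}g$. Multiplication by the square root of the ratio of the volume densities is a unitary H-operator from $(X,g)$ to $(X,g')$ of type $(1,\ve)$. Any two metrics $g_0,g_1$ are joined by finitely many such steps along the path $(1-\tau)g_0+\tau g_1$. Lemma \ref{lem:chain} gives $(X,g_0)\approx(X,g_1)$.

\emph{Cutting and pasting.} Let $X=A\cup_\phi A'$ and $Y=A\cup_\psi A'$, glued by means of collars $\partial A\times(-1,0]$ and $\partial A'\times[0,1)$. We are free to choose the metrics. Take a metric on $A$ of the form $h+dt^2$ in the collar. Take metrics $g_0,g_1$ on $A'$ which equal $\phi_*h+dt^2$ and $\psi_*h+dt^2$ in the collar. These define metrics on $X$ and on $Y$.

Each $g_\tau=(1-\tau)g_0+\tau g_1$ is a product in the collar. Hence the doubles $DA$ and $(DA',g_\tau)$ are closed Riemannian manifolds, and the reflection $\sigma$ exchanging the two halves is an isometry. Consider the pieces of even and of odd functions,
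\[
\cA=\big(DA,\tfrac12(I+\sigma^*)\big),\qquad\cA'_\tau=\big((DA',g_\tau),\tfrac12(I-\sigma^*)\big).
\]
Fix a smooth $\beta:\R\to[0,1]$ such that
\begin{equation}\label{eq:bell}
\beta(t)=0\quad\text{for }t\le-\tfrac14,\qquad\beta(t)^2+\beta(-t)^2=1 .
\end{equation}
Given an even $u$ on $DA$ and an odd $v$ on $(DA',g_0)$, define $f$ on $X$ as follows. Outside the collar let $f=\sqrt2u$ on $A$ and $f=\sqrt2v$ on $A'$. In the two-sided collar, suppressing the variable in $\partial A\cong\partial A'$, let
\[
f(t)=\sqrt2\,\big(\beta(-t)u(t)+\beta(t)v(t)\big).
\]
For $t>0$ this reads
\[
\begin{pmatrix}f(t)\\f(-t)\end{pmatrix}=\sqrt2\begin{pmatrix}\beta(-t)&\beta(t)\\\beta(t)&-\beta(-t)\end{pmatrix}\begin{pmatrix}u(t)\\v(t)\end{pmatrix},
\]
and the matrix is orthogonal. So $(u,v)\mapsto f$ is an isometry onto $L^2(X)$. Preceded by the two projections, it is an H-operator with four terms, whose maps are isometric and whose coefficients are at most $1/\sqrt2$ in modulus. Thus $X\sim_{4,0}\cA\sqcup\cA'_0$. In the same way $Y\sim_{4,0}\cA\sqcup\cA'_1$.

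The change of metric operators on $DA'$ commute with $\sigma^*$. Hence $\cA\sqcup\cA'_{(i-1)/n}\sim_{2,\ve}\cA\sqcup\cA'_{i/n}$ for $1\le i\le n$ if $n$ is large. Lemma \ref{lem:chain} now gives
\[
X\sqcup(R,Q)\sim_{4,\ve}Y\sqcup(R,Q),
\]
where $R$ is a union of doubles and $Q=\frac12(I\pm\sigma^*)$ on each of them. The projection $I-Q$ is of type $(2,0)$. Adding it to the operator just obtained, we get $X\sqcup R\sim_{6,\ve}Y\sqcup R$. \qed

\subsection{Proof of Lemma \ref{lem:pack}}\label{A:pack}
Let $\omega_d$ be the volume of the Euclidean unit ball, and let $x_1,\dots,x_n$ be a maximal $\rho$-separated subset of $F$. The balls $B(x_i,\rho)$ cover $F$. The balls $B(x_i,\rho/2)$ are disjoint and lie in the $\rho$-neighbourhood of $F$. Comparing volumes as $\rho\to0$, we get
\[
n\le\frac{\vol F+o(1)}{\omega_d(\rho/2)^d},
\]
and no point lies in more than $(1+o(1))5^d\le6^d$ of the balls $B(x_i,2\rho)$.

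A maximal $4\rho$-separated subset of $[2\rho,1-2\rho]^d$ has at least $(1-o(1))/(\omega_d(4\rho)^d)$ points. Since $\vol F<8^{-d}$, for small $\rho$ the cube $\Omega$ contains $n$ disjoint open balls of radius $2\rho$. Let $\Phi_i$ map the $i$-th of them onto $B(x_i,2\rho)$ by normal coordinates. Its distortion is at most $\ve$ if $\rho$ is small.

Choose $b_i\in C_c^\infty(B(x_i,2\rho))$ with $\sum b_i^2\le1$ on $X$ and $\sum b_i^2=1$ on $F$. Let $E$ be given by \eqref{eq:H} with $a_i=b_i\circ\Phi_i$. The $a_i$ have disjoint supports, so $E^*E$ is multiplication by $\sum b_i^2$. \qed

\subsection{Proof of Lemma \ref{lem:absorb}}\label{A:absorb}
Let $P$, $P'$ and $Q$ be the projections of $\cX$, $\cY$ and $\cR$. Let $W$ be controlled, with $W^*W=P\oplus Q$ and $WW^*=P'\oplus Q$. Then $Q$ is controlled, being a block of $W^*W$. Take $E$ from Lemma \ref{lem:pack} for the set carrying $\cR$, and put $G=EQ$. We have $G^*G=Q$, so $GG^*$ is an orthogonal projection on $L^2(\T)$. The operator
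\[
W'=(I\oplus G)\,W\,(I\oplus G^*)+0\oplus(I-GG^*)
\]
is controlled. Its first summand is a partial isometry with initial projection $P\oplus GG^*$ and final projection $P'\oplus GG^*$. Hence $W'^*W'=P\oplus I$ and $W'W'^*=P'\oplus I$. \qed

\subsection{Proof of Lemma \ref{lem:extract}}\label{A:extract}
\emph{Step 1.} We show that for every integer $k\ge1$
\begin{equation}\label{eq:tori}
\T_k\sim_{5^d,0}\T\sqcup\dots\sqcup\T\qquad(k^d\text{ copies}).
\end{equation}
By taking tensor products it suffices to treat $d=1$. Let $\beta$ be as in \eqref{eq:bell}. For $f$ on $\R/k\Z$, $n\in\Z/k\Z$ and $|t|\le\frac12$ put
\begin{align*}
u_n(t)&=\beta(-t)f(n+t)+\beta(t)f(n-t),\\
v_n(t)&=\beta(t)f(n+t)-\beta(-t)f(n-t),\\
g_n(t)&=\beta(-t)u_{n+1}(t)+\beta(t)v_n(t).
\end{align*}
Here $u_n$ is even and $v_n$ is odd. For $0<t<\frac12$ the maps
\begin{align*}
(f(n+t),f(n-t))&\mapsto(u_n(t),v_n(t)),\\
(u_{n+1}(t),v_n(t))&\mapsto(g_n(t),g_n(-t))
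\end{align*}
are orthogonal. So $f\mapsto(g_n)$ is unitary. Extended with period one, $g_n(t)$ equals $f(n+t)$ on $[\frac14,\frac34]$. A partition of unity on $\R/\Z$ subordinate to the arcs $(-\frac12,\frac12)$ and $(\frac14,\frac34)$ therefore exhibits $f\mapsto(g_n)$ as an H-operator of type $(5,0)$.

\emph{Step 2.} Cover $M$ by finitely many small geodesic balls, and remove from each the closures of the preceding ones. Using normal coordinates and translations, we get a diffeomorphism $\kappa$ of distortion at most $\ve$ from a bounded open set $O\subset\R^d$ onto an open subset of $M$ of full measure. In particular $e^{-d\ve}\le|O|\le e^{d\ve}$.

Let $0<\tau<\frac14$ and $\ell>0$. In the grid of side $(1+2\tau)\ell$, let $m$ be the number of closed cubes contained in $O$. Keep $k^d$ of them, where $k=\lfloor m^{1/d}\rfloor$. As $\ell\to0$, the total measure of the cubes kept tends to $|O|$. Call the concentric open cubes of side $(1-2\tau)\ell$ their cores. Choosing first $\tau$ and then $\ell$ small, we achieve two things: $|\log(k\ell)|\le2\ve$, and the complement $F$ in $M$ of the images of the cores has volume less than $\eta$.

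\emph{Step 3.} Choose a nonnegative $b\in C_c^\infty((-\tau,1+\tau)^d)$ with $\sum_{\nu\in\Z^d}b(x-\nu)^2=1$. Multiplication of periodic functions by $b$ is an isometry from $L^2(\T)$ into $L^2((-\tau,1+\tau)^d)$. It is of type $(2^d,0)$, since $(-\tau,1+\tau)$ is covered by two open intervals of length less than one. The function $b$ equals $1$ on $(\tau,1-\tau)^d$ and vanishes on the other integer translates of this cube. So the range contains every function which vanishes outside $(\tau,1-\tau)^d$.

Rescale this isometry by $\ell$, place one copy in each of the $k^d$ cubes, and transport the result by $\kappa$. We get an isometry of type $(2^d,\ve)$ from $L^2$ of $k^d$ copies of $\T_\ell$ into $L^2(M)$. Precede it by the normalized homothety from $\T$ to $\T_{k\ell}$ and by \eqref{eq:tori} rescaled by $\ell$. The result is a controlled isometry $G:L^2(\T)\to L^2(M)$ whose range contains $L^2(M\setminus F)$. Put $P=I-GG^*$. Then $(M,P)$ is carried by $F$, and the map $f\mapsto(Pf,G^*f)$ gives $M\sim(M,P)\sqcup\T$. \qed

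\subsection{Proof of Corollary \ref{cor:lap}}\label{A:lap}
Take $U=\sum b_i\Phi_i^*$ of type $(K,\ve')$ with $\ve'\le1$. By the chain rule, $\Delta_N(b_i\,f\circ\Phi_i)-b_i\,(\Delta_Mf)\circ\Phi_i$ is the contraction of $b_i\,(D\Phi_iD\Phi_i^{\mathsf T}-I)$ with $(\nabla^2f)\circ\Phi_i$, plus terms of order at most one in $f$. Hence
\[
\|\Delta_NUf-U\Delta_Mf\|_2\le C(d)\,\ve'\|\nabla^2f\|_2+c\|f\|_{W^1_2}.
\]
Bochner's formula gives $\|\nabla^2f\|_2\le\|\Delta_Mf\|_2+c\|\nabla f\|_2$. Also $\|\nabla f\|_2\le\gamma\|\Delta_Mf\|_2+\gamma^{-1}\|f\|_2$ for every $\gamma>0$. Choose $\ve'$ and then $\gamma$ small. \qed

\subsection{Proof of Lemma \ref{lem:shift}}\label{A:shift}
Every $f\in L^2(M)$ is uniquely of the form $f_*+\sum_jV_jg_j$, with $f_*$ orthogonal to the ranges of all $V_j$. Then $Sf=(f_*+\sum_jV_jg_{j+1},\ \delta^{-d/2}g_0)$. Hence $S$ is unitary, and
\begin{equation}\label{eq:Sstar}
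S^*(f,g)=f-\sum_jV_jV_j^*f+\sum_jV_{j+1}V_j^*f+\delta^{d/2}V_0g .
\end{equation}

The operator $\delta^{d/2}V_0$ from $Y_\delta$ to $M$ is of type $(6^d,2\ve)$. Let $|i-j|\le1$. The maps in $V_iV_j^*$ are composed of the chart and its inverse, one map of $E$, one map of $E^*$, translations, and scalings with total ratio $h_j/h_i$. So $V_iV_j^*$ is an H-operator of type $(C\cdot(m_j+1),5\ve)$. It uses only values on $\Omega_j$, and its coefficients are compactly supported in $\Omega_i$. This proves (a) and the last assertion of the lemma.

Write $|f|_{k,p,A}=\sum_{|\alpha|=k}\|\partial^\alpha f\|_{L^p(A)}$. We claim that
\begin{equation}\label{eq:key}
|V_iV_j^*f|_{k,p,\Omega_i}\le C_k\,|f|_{k,p,\Omega_j}\qquad\text{if }|i-j|\le1,\quad k\le m_j,
\end{equation}
where $C_k$ does not depend on $i,j,p$, and $C_0$ depends only on $d$.

Put $m=m_j$ and $A=(0,m+1)\times(0,1)^{d-1}$, and let $F(x)=f(z_j+h_jx)$ for $x\in A$. Let $\mathcal DF=F-F(\cdot+\mathbf e)$. On $\Omega$ put
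\[
G=\sum_lc_{j,l}F(\cdot+l\mathbf e)=\binom{2m}m^{-1/2}\mathcal D^mF .
\]
Then $V_j^*f=h_j^{d/2}E^*G$. By \eqref{eq:V},
\begin{equation}\label{eq:1}
|V_iV_j^*f|_{k,p,\Omega_i}=(h_j/h_i)^{d/2}\,h_i^{d/p-k}\,\|c_i\|_{\ell^p}\,|EE^*G|_{k,p,\Omega},
\end{equation}
where $c_i=(c_{i,l})_l$. No jumps occur between adjacent cubes, because $EE^*G$ has compact support in $\Omega$.

Let $|\alpha|\le k$ and $n=k-|\alpha|\le m$. Writing $n$ of the differences as integrals of derivatives, we get
\[
\partial^\alpha\mathcal D^mF=(-1)^n\int_{[0,1]^n}\big(\mathcal D^{m-n}\partial_1^n\partial^\alpha F\big)\big(\cdot+(u_1+\dots+u_n)\mathbf e\big)\,du .
\]
For fixed $u$, the integrand on $\Omega$ combines the restrictions of $\partial_1^n\partial^\alpha F$ to disjoint unit cubes in $A$. The coefficients have moduli $\binom{m-n}l\le\binom ml$. By the inequalities of Minkowski and H\"older, with $1/p+1/p'=1$,
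\begin{equation}\label{eq:2}
\|\partial^\alpha G\|_{L^p(\Omega)}\le\|c_j\|_{\ell^{p'}}|F|_{k,p,A}=\|c_j\|_{\ell^{p'}}\,h_j^{k-d/p}\,|f|_{k,p,\Omega_j}.
\end{equation}
Stirling's formula gives $\|c_j\|_{\ell^1}\le C(m+1)^{1/4}$ and $\|c_j\|_{\ell^\infty}\le C(m+1)^{-1/4}$ with an absolute constant. Hence $\|c_j\|_{\ell^p}\le C(m+1)^{(1/p-1/p')/4}$. Since $|m_i-m_j|\le1$,
\begin{equation}\label{eq:3}
\|c_i\|_{\ell^p}\|c_j\|_{\ell^{p'}}\le C .
\end{equation}
The fixed operator $EE^*$ is bounded on $W^k_p(\Omega)$, and for $k=0$ its norm is bounded in terms of $d$. Also $e^{-1}\le h_j/h_i\le e$. Thus \eqref{eq:1}, \eqref{eq:2} and \eqref{eq:3} prove \eqref{eq:key}.

Consider any one of the series in \eqref{eq:S} and \eqref{eq:Sstar}. Its terms have disjoint supports and depend on the values of $f$ on disjoint boxes. So \eqref{eq:key} with $k=0$ bounds its $L^p$ norm in terms of $d$.

Now let $k\le r$. All but finitely many terms satisfy \eqref{eq:key} for the orders $0,\dots,k$, and the remaining ones are H-operators. Hence the partial sums are uniformly bounded on $W^k_p$. For $p<\infty$ and $f\in W^k_p$, the same estimate applied to the tails shows that the series converges in $W^k_p$. For $p=\infty$ the partial sums are bounded in $W^k_\infty$ and converge in $L^2$, so the limit lies in $W^k_\infty$ with the same bound. \qed

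\subsection{Proof of Theorem \ref{thm:A}}\label{A:A}
Choose $Y$ with $\chi(Y)=\chi(N)-\chi(M)$ and $\vol Y<8^{-d}$. For odd $d$ we take $Y=\emptyset$. For even $d$ we take copies of $\R\mathrm P^d$ or of the connected sum $\R\mathrm P^d\#\T$, whose Euler characteristics are $1$ and $-1$.

For small $\delta$ the manifold $M\sqcup Y_\delta$ has the same volume as $N_\lambda$ for some $1\le\lambda\le e^\ve$. Theorem \ref{thm:B} and a homothety give a controlled unitary H-operator $W$ from $M\sqcup Y_\delta$ to $N$. Put $U=WS$. By Lemmas \ref{lem:calc} and \ref{lem:shift}, $U$ satisfies (b) and is an isomorphism on $W^k_p$ for $k\le r$. It satisfies (a) once $\ve$ is replaced by $\ve/C$. For finite $r$ this also proves the last assertion of the theorem.

Let $r=\infty$. Then $U$ and $U^*$ preserve $C^\infty=\bigcap_kW^k_\infty$. They therefore preserve $C^k$, which is the closure of $C^\infty$ in $W^k_\infty$. By transposition they extend to mutually inverse maps on distributions. For $k\geq1$ they are bounded on the space $W^{-k}_p$ of distributions which are continuous in the $W^k_{p'}$ norm. For all $k\in\Z$ and $1\le p\le\infty$ one has $B^k_{p,1}\subset W^k_p\subset B^k_{p,\infty}$, and consequently
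\[
(W^{-k}_p,W^k_p)_{\theta,q}=B^{(2\theta-1)k}_{p,q},\qquad k\ge1,\quad0<\theta<1 .
\]
See \cite[Chapter 6]{BL}; the passage to a closed manifold is by a finite partition of unity. Interpolation completes the proof of (c). \qed

\subsection{Proof of Corollary \ref{cor:bases}}\label{A:bases}
We have $\langle f,U^*\psi\rangle=\langle Uf,\psi\rangle$. So (1) follows from (c) and the wavelet characterization of Besov spaces on the torus \cite{Mey}.

In (2) the spaces are the images under $U^*$ of the periodic multiresolution spaces, and the refinement equations are preserved by linearity. If $P_j$ is the periodic projection, then $\Pi_j=U^*P_jU$. The operators $P_j$ are uniformly bounded on $L^p$, and $\|P_j\|_{L^2\to L^\infty}=O(2^{jd/2})$. Now use (b) and the identity $\sup_x\int\Pi_j(x,y)^2dy=\|\Pi_j\|^2_{L^2\to L^\infty}$.

In (3) there are finitely many compact sets $\supp a_i$, and no $K+1$ of them have a common point. So every sufficiently small ball in $\T$ meets at most $K$ of them, and it lies in $O_i$ whenever it meets $\supp a_i$. Apply this to a ball of radius $O(2^{-j})$ containing $\supp\psi_{j,\mu}$. The support of $\Psi_{j,\mu}$ lies in the images of this ball under the corresponding maps $\Phi_i$.

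In (4), smoothness and the uniform bound follow from (c) and (b). The cubical partial sums of $Uf$ converge in $W^k_p(\T)$ by the theorem of M.~Riesz, and almost everywhere by \cite{Fef}. The operator $U^*$ preserves the first kind of convergence by (c). It preserves the second because, by (a), it is a locally finite sum of weighted changes of variable on $M\setminus\{x_0\}$. \qed

\subsection{Proof of Theorem \ref{thm:dens}}\label{A:dens}
Fix $j$ with $2^{jd}\le n$. Put $v=v_j$, $f_j=\EE\hat f_j$, $Z=\|\hat f_j-f_j\|_2^2$ and $q(x,y)=\sum_{\nu\in\Lambda_j}e_\nu(x)e_\nu(y)$. By Corollary \ref{cor:bases}(4), $\|q(x,\cdot)\|_2^2\le nv$. The variables $\zeta_a=q(X_a,\cdot)-f_j$ are independent and centered, with $\EE\|\zeta_a\|_2^2\le nv$ and $\|\zeta_a\|_2^2\le4nv$. Since $Z=n^{-2}\sum_{a,b}\langle\zeta_a,\zeta_b\rangle$, we have $\EE Z\le v$.

Centering a kernel in each variable does not increase its second moment. Using $2f(x)f(y)\le f(x)^2+f(y)^2$, we get
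\[
\EE\langle\zeta_1,\zeta_2\rangle^2\le\iint q(x,y)^2f(x)f(y)\,dx\,dy\le nv\|f\|_2^2 .
\]
The variables $\langle\zeta_a,\zeta_b\rangle$, $a\le b$, are uncorrelated. Since $v\le2^{d+1}K^2$, it follows that
\begin{equation}\label{eq:var}
\Var Z\le\frac{\EE\|\zeta_1\|_2^4}{n^3}+\frac{2\,\EE\langle\zeta_1,\zeta_2\rangle^2}{n^2}\le C(d)\,v\,\frac{1+\|f\|_2^2}n .
\end{equation}

Let $\mathcal L_j$ be the squared error of $\hat f$ in the block $j$. It equals $Z$ if the block is kept, and $\|f_j\|_2^2$ otherwise. In both cases $\mathcal L_j\le16v+2Z$, so $\EE\mathcal L_j\le18v$. Suppose now that $\|f_j\|_2^2\le2v$. Then the block is kept only if $Z>2v$, and on this event $Z\le2(Z-\EE Z)^2/v$. So $\EE\mathcal L_j\le\|f_j\|_2^2+2\Var Z/v$. Combining the two bounds with \eqref{eq:var} and summing over $j$, we obtain
\[
\EE\|\hat f-f\|_2^2\le18\sum_j\min(\|f_j\|_2^2,v_j)+\sum_{2^{jd}>n}\|f_j\|_2^2+C(d)(1+\|f\|_2^2)\frac{\log2n}n .
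\]
The function $Uf_j$ is a dyadic Fourier block of $Uf$. By Theorem \ref{thm:A}(c), $\|f_j\|_2\le cL2^{-js}$ for $f\in\Sigma(s,L)$. The first sum is therefore at most $cL^{2d/(2s+d)}n^{-2s/(2s+d)}$. The other two terms are $O(n^{-2s/d})$ and $O(n^{-1}\log n)$, uniformly on $\Sigma(s,L)$. Both are of smaller order. \qed

\end{document}
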